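\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float}

\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Zh}{\widehat{Z}}
\newcommand{\Zb}{\overline{Z}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\Gt}{\widetilde{\Gamma}}
\newcommand{\Pt}{\widetilde{\Pi}}
\newcommand{\ind}{\mathbb{I}}

\begin{document}

\begin{center}
{\large\bf FALSE CONVERGENCE AND AGEING OF ALIVE TWISTED PMMH\\[2pt]
WITH A FIXED NUMBER OF PARTICLES}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}\small
\noindent{\it Abstract:}
This work concerns particle marginal Metropolis-Hastings (PMMH) for hidden Markov models with intractable observation densities. Persing and Jasra \cite{PJ} twisted the alive particle filter to lower the rate $\Upsilon$ at which its variance grows with the number $n$ of observations, so as to make PMMH converge faster. We determine what the chain does in their regime, where the number of particles is fixed and $n\to\infty$. We assume ergodic data, a smooth and uniformly mixing model, a compact parameter set, and a twist and matching probabilities that are bounded above and below. After $e^{cn}$ iterations the parameter concentrates on the maximisers of an explicit function $F_c$, or on its stationary points if the proposal is a Gaussian random walk of scale $n^{-1/2}$. These points can differ from the maximiser of the likelihood, even for tosses of a coin. For a proposal that does not depend on $n$, and non-degenerate maxima, we prove more. The chain reaches equilibrium after $e^{nH+o(n)}$ iterations, with a Gaussian profile in logarithmic time, where $H<\Upsilon$ is a relative entropy rate. Before then, so long as it is limited by the noise of the filter, it obeys a Bernstein--von Mises theorem around the maximiser of $F_c$ and ages according to an explicit law. We also exhibit a twist that lowers $\Upsilon$ and makes PMMH exponentially slower.
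\end{quotation}

\section{Introduction}

A hidden Markov model (HMM) describes a time series as a sequence of noisy readings of an unobserved Markov chain \cite{CMR}. In many applications the readings can be simulated although their density cannot be computed. Approximate Bayesian computation (ABC) then replaces the likelihood by the probability that a simulated series falls close to the observed one. The alive particle filter \cite{JLYZ} gives a positive, unbiased estimate of this probability. Particle marginal Metropolis-Hastings (PMMH) uses such an estimate in place of the likelihood, and it has the ABC posterior as its equilibrium for every number $N$ of particles (\cite{ADH}, \cite{AR}).

When $N$ is fixed, the relative second moment of the estimate grows like $e^{n\Upsilon}$ in the number $n$ of observations. Whiteley and Lee \cite{WL} showed how to lower $\Upsilon$ by twisting the law of a particle filter. Persing and Jasra \cite{PJ} applied this to the alive filter, and they reported experiments in which the resulting PMMH converged faster. Their theorem concerns $\Upsilon$ only. It leaves open how the convergence of the chain depends on the twist, and what the chain returns if it is stopped too early.

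Existing theory for PMMH does not answer these questions. The tuning results of \cite{DPDK}, \cite{STRR} and \cite{SDDP}, and the recent ones for alive filters in \cite{SGL}, concern a stationary chain and noise of order one, which requires $N$ proportional to $n$ \cite{BDD}. The convergence bounds of \cite{AV15} and \cite{ALPW} allow general noise, but they bound the distance to equilibrium and do not identify the law of the chain before it is reached. It has been observed that the noise varies over the parameter space and affects mixing \cite{MJP}, and it is known that variance alone does not order pseudo-marginal algorithms \cite{AV16}.

The goal of this paper is to describe the chain at every exponential time scale, for fixed $N$ and large $n$. Under the mixing, smoothness and compactness assumptions of Section 5, the description depends on the single function
\[
\Lambda(\theta,s)=\lim_{n\to\infty}\frac1n\log E\big[\Zh_\theta^{\,s}\big],
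\]
where $\Zh_\theta$ is the estimate at the parameter $\theta$. Unbiasedness determines $\Lambda$ at $s=1$, and the variance is its value at $s=2$. We show that the approach to equilibrium is governed by $0\le s\le1$. A run of $e^{cn}$ iterations behaves as if the log-likelihood per observation were
\[
F_c(\theta)=\inf_{0<s\le1}\frac{\Lambda(\theta,s)+c(1-s)}{s}.
\]
This equals the true value $\Lambda(\theta,1)$ only when $c$ is at least a relative entropy rate $H(\theta)$. For smaller $c$ the chain can concentrate on a wrong parameter, where independent runs agree with each other to within the width $n^{-1/2}$ of a genuine posterior.

Several ideas come from elsewhere. The function $F_c$ has the form of the free energy of the random energy model (\cite{Derrida}, \cite{BBM}). Chatterjee and Diaconis \cite{CD} showed that relative entropy, rather than variance, determines the sample size needed in importance sampling. The function $F_0$ is the limit of the filtering variational objective of \cite{FIVO}. The ageing that we find is that of the trap models of statistical physics (\cite{Bouchaud}, and especially \cite{BM} and \cite{Bertin}); see \cite{CW} for rigorous results on related dynamics. Our proofs use the exact transition probabilities of the independence sampler (\cite{Liu}, \cite{ST}) and an argument in the spirit of the locally stationary distributions of \cite{LMRRW}. To our knowledge, the limit theorems for PMMH given here are new.

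Section 2 fixes notation and Section 3 describes the models. Section 4 reviews the algorithms. Section 5 states the assumptions and the main results, whose proofs are in Sections A to C of the appendix. Section 6 works out two examples, and Section 7 is a discussion.

\section{Notation and definitions}

As in \cite{PJ} and \cite{WL}, the data are the coordinates $Y_t(\omega)$ of a doubly infinite sequence $\omega$ with law $\mathbb P$, and $z$ is the shift, so that $Y_t(\omega)=Y_0(z^t\omega)$. All other probabilities refer to the randomness of the algorithms, with $\omega$ held fixed. Dependence on $\omega$ and $n$ is usually suppressed, and limits are taken as $n\to\infty$.

We write $\mu(\varphi)=\int\varphi\,d\mu$ and $\|\mu-\mu'\|=\sup_A|\mu(A)-\mu'(A)|$. The minimum and maximum of two numbers are $a\wedge b$ and $a\vee b$, and $\ind$ denotes an indicator. The Gaussian law is $\mathcal N(0,\Sigma)$, its density is $\mathcal N(u;0,\Sigma)$, and $\Phi$ is the standard Gaussian distribution function. The operator $\nabla$ acts on $\theta$. The constants $C<\infty$ and $a>0$ may change from line to line. They may depend on $N$ but never on $n$.

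\section{Hidden Markov models}

The latent chain $K_t$ takes values in a probability space $(\K,\nu)$, starts from a fixed point $k_0$, and has transition density $f_\theta(k'\mid k)$ with respect to $\nu$, where $\theta\in\Theta\subset\mathbb R^d$. Given a latent state, one can simulate a reading. The reading is a \emph{match} at time $t$ if it lies in the ball of radius $\epsilon$ around $Y_t(\omega)$. We write $G_{\theta,t}(k)=G_\theta(z^t\omega,k)$ for the probability of a match from the state $k$. The ABC likelihood and the evidence are
\[
Z_\theta=\int\prod_{t=1}^n f_\theta(k_t\mid k_{t-1})\,G_{\theta,t}(k_t)\,\nu(dk_t),
\qquad \Zb=\int_\Theta\pi(\theta)Z_\theta\,d\theta,
\]
where $\pi$ is the prior density. The posterior density is $\pi(\theta)Z_\theta/\Zb$. For discrete data and exact matching this is the exact posterior. We do not assume that the data come from the model.

\section{Brief review of the alive twisted algorithms}

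\subsection{The alive twisted particle filter}

Fix $N\ge2$ and put $m=N-1$. A particle is a pair $(k,b)$, where $b=1$ if its simulated reading is a match and $b=0$ otherwise. Given $m$ retained states $\xi=(\xi^1,\dots,\xi^m)$, choosing one uniformly and simulating one step gives a particle with density
\[
\psi_t(k,b)=\frac1m\sum_{i=1}^m f_\theta(k\mid\xi^i)\,G_{\theta,t}(k)^b\,\{1-G_{\theta,t}(k)\}^{1-b}.
\]
A twist is a positive function $h_t(k,b)=h_\theta(z^t\omega,k,b)$, which may depend on $\theta$ and on future data. Algorithm \ref{alg:filter} implements the change of measure of \cite[Section 5]{PJ}, in which the law of each generation is multiplied by the average of $h_t$ over its particles. The choice $h\equiv1$ gives the alive filter of \cite{JLYZ}.

\begin{algorithm}[H]
\begin{itemize}
\item Step 0: Set $\xi_0=(k_0,\dots,k_0)$. Perform Steps 1 and 2 for $t=1,\dots,n$, with $\psi_t$ built from $\xi_{t-1}$.
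\item Step 1: Draw $(k^1,b^1)$ from the density proportional to $\psi_th_t$. Draw $(k^2,b^2),(k^3,b^3),\dots$ from $\psi_t$, and stop at the first $T$ with $b^1+\dots+b^T=N$.
\item Step 2: Discard particle $T$. Let $\xi_t$ list the states of the $m$ remaining matches in random order, and set
\[
w_t=\frac{m\,\psi_t(h_t)}{\sum_{i=1}^{T-1}h_t(k^i,b^i)}.
\]
\item Step 3: Return $\Zh_\theta=w_1\cdots w_n$.
\end{itemize}
\caption{\label{alg:filter}Alive twisted particle filter}
\end{algorithm}

Let $P_\theta$ be the law of $X=\log\Zh_\theta$, with expectation $E_\theta$. For real $s$ define
\[
\Lambda_n(\theta,s)=\frac1n\log E_\theta\big[e^{sX}\big],\qquad
P_{\theta,s}(dX)=e^{sX-n\Lambda_n(\theta,s)}P_\theta(dX).
\]
Under $P_{\theta,s}$, with expectation $E_{\theta,s}$, the variable $X$ has mean $n\partial_s\Lambda_n$ and variance $n\partial_s^2\Lambda_n$.

\subsection{Alive twisted PMMH}

Algorithm \ref{alg:pmmh} generates a Markov chain $\zeta_i=(\theta_i,X_i)$. We write $\M$ for its kernel and $\mu_i$ for the law of $\zeta_i$. The kernel is reversible with respect to
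\[
\Pi(d\theta,dX)=\frac{\pi(\theta)e^X}{\Zb}\,\Gamma(d\theta,dX),
\qquad\text{where}\quad\Gamma(d\theta,dX)=d\theta\,P_\theta(dX)\ \text{ on }\Theta\times\mathbb R.
\]
Since $\Zh_\theta$ is unbiased, $\theta$ has the posterior law under $\Pi$, and $X$ has law $P_{\theta,1}$ given $\theta$.

\begin{algorithm}[H]
\begin{itemize}
\item Step 0: Draw $\theta_0$, and draw $X_0\sim P_{\theta_0}$ by running Algorithm \ref{alg:filter}.
\item Step 1: From the current state $(\theta,X)$, draw $\theta'$ from a density $q_n(\theta,\cdot)$. Reject it if $\theta'\notin\Theta$. Otherwise draw $X'\sim P_{\theta'}$ and move to $(\theta',X')$ with probability
\[
1\wedge\frac{\pi(\theta')\,q_n(\theta',\theta)\,e^{X'}}{\pi(\theta)\,q_n(\theta,\theta')\,e^{X}}.
\]
Repeat Step 1.
\end{itemize}
\caption{\label{alg:pmmh}Alive twisted PMMH}
\end{algorithm}

\section{Convergence with a fixed number of particles}

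We use the following assumptions.
\begin{itemize}
\item[({\bf B1})] The data are stationary and ergodic under $\mathbb P$.
\item[({\bf B2})] The set $\Theta$ is compact and convex with non-empty interior, and $\pi$ is continuous and positive on it. For some $C$,
\[
C^{-1}\le f_\theta\le C,\qquad C^{-1}\le h_\theta\le C,\qquad C^{-1}\le G_\theta\le1-C^{-1}.
\]
These three functions are jointly measurable and three times continuously differentiable in $\theta$ near $\Theta$, with derivatives bounded uniformly in all arguments.
\item[({\bf B3})] The initial value $\theta_0$ has a fixed bounded density on $\Theta$. There are $\kappa\ge0$ and $\delta_n\to0$ such that
\[
\exp\{-n\kappa|\theta-\theta'|^2-n\delta_n\}\le q_n(\theta,\theta')\le\exp\{n\delta_n\}
\qquad\text{for all }\theta,\theta'\in\Theta.
\]
\end{itemize}
Assumption (B2) is strong. It is a uniform mixing condition of the kind used in \cite{PJ} and \cite{WL}, with smoothness and bounds on $G$ and $h$ added. It excludes the ideal eigenfunction of \cite{PJ}, which vanishes on particles that do not match. Assumption (B3) holds with $\kappa>0$ for the usual Gaussian random walk with covariance $\Sigma/n$, and with $\kappa=0$ for a Student random walk whose scale is any power of $n$. We call the proposal \emph{fixed} if $q_n=q$ does not depend on $n$ and is continuous and positive on $\Theta^2$. In that case we take $\kappa=0$.

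\begin{prop}\label{prop:reg}
Assume (B1) and (B2). Then $E_\theta[e^X]=Z_\theta$. For every compact interval $S$ and every $U>0$, the following hold on $\Theta\times S$.
\begin{itemize}
\item[(a)] $\Lambda_n$ and its partial derivatives of order at most three are bounded uniformly in $n$.
\item[(b)] $|E_{\theta,s}[e^{\mathrm iuX}]|\le e^{-anu^2}$ for $|u|\le U$. In particular $\partial_s^2\Lambda_n\ge2a$.
\item[(c)] For $\mathbb P$-almost every $\omega$, $\Lambda_n$ converges uniformly to a deterministic function $\Lambda$, and so do its derivatives of order at most two.
\end{itemize}
\end{prop}

From now on we fix an $\omega$ for which (c) holds for every $S$, so that all results hold for almost every data record. Define
\[
\ell(\theta)=\Lambda(\theta,1),\qquad D(\theta,s)=s\,\partial_s\Lambda(\theta,s)-\Lambda(\theta,s),
\]
\[
H(\theta)=D(\theta,1),\qquad \Upsilon(\theta)=\Lambda(\theta,2)-2\Lambda(\theta,1).
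\]
Here $\ell$ is the limiting log-likelihood per observation, and $\Upsilon$ is the variance growth rate studied in \cite{PJ}. The function $D(\theta,s)$ is the relative entropy rate of $P_{\theta,s}$ with respect to $P_\theta$. Since $\Lambda(\theta,0)=0$ and $\Lambda$ is strictly convex in $s$, the function $D$ increases strictly from zero on $s\ge0$, and $0<H<\Upsilon$.

For $c\ge0$, let $s(\theta,c)\in[0,1]$ solve $D(\theta,s)=c\wedge H(\theta)$. The derivative of $(\Lambda+c)/s$ in $s$ is $(D-c)/s^2$, so
\begin{equation}\label{eq:F}
F_c(\theta):=\inf_{0<s\le1}\frac{\Lambda(\theta,s)+c(1-s)}{s}
=\partial_s\Lambda\big(\theta,s(\theta,c)\big)-D\big(\theta,s(\theta,c)\big).
\end{equation}
Thus $F_c(\theta)=\ell(\theta)$ if $c\ge H(\theta)$, and $F_c(\theta)<\ell(\theta)$ otherwise. Also $F_0(\theta)=\lim n^{-1}E[\log\Zh_\theta]$. For $c>0$ the minimiser $s(\theta,c)$ is unique, and it is bounded away from zero because $D\le Cs^2$ on $[0,1]$. Hence $F_c(\theta)$ is locally Lipschitz in $c>0$, uniformly in $\theta$, and it has the continuous gradient
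\begin{equation}\label{eq:gradF}
\nabla F_c(\theta)=s^{-1}\nabla\Lambda(\theta,s)\quad\text{at }s=s(\theta,c).
\end{equation}
By the implicit function theorem, $F_c$ is twice continuously differentiable where $H(\theta)>c>0$.

Call $\theta$ a \emph{stationary point} of $F_c$ if $\nabla F_c(\theta)^{\top}(\theta'-\theta)\le0$ for all $\theta'\in\Theta$. Let $\mathcal S_c$ be the set of maximisers of $F_c$ if $\kappa=0$, and the set of its stationary points if $\kappa>0$. In what follows $R=R_n$ is the number of iterations.

\begin{theorem}\label{thm:main}
Assume (B1), (B2) and (B3). In parts 1 and 2, let $n^{-1}\log R\to c\in(0,\infty)$.
\begin{enumerate}
\item The distance from $\theta_R$ to $\mathcal S_c$ tends to zero in probability. So does the proportion of $\theta_0,\dots,\theta_{R-1}$ lying outside any given neighbourhood of $\mathcal S_c$.
\item Suppose that $\ell$ has a unique maximiser $\theta^*$. If $c<H(\theta^*)$, then $\|\mu_R-\Pi\|\to1$. If $c>H(\theta^*)$ and $\mathcal S_c=\{\theta^*\}$, then $\|\mu_R-\Pi\|\to0$. The condition on $\mathcal S_c$ is automatic when $\kappa=0$.
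\item If the proposal is fixed, $R\to\infty$ and $\log R=o(n)$, then the distance from $\theta_R$ to the set of maximisers of $F_0$ tends to zero in probability.
\end{enumerate}
\end{theorem}

Part 2 concerns the pair $(\theta,X)$, but the failure below $H(\theta^*)$ is visible in the parameter alone whenever $\theta^*$ is interior and $\nabla H(\theta^*)\ne0$. Indeed $\nabla\ell(\theta^*)=0$ gives
\[
\nabla\Lambda(\theta^*,s)=(s-1)\nabla H(\theta^*)+o(1-s)\qquad\text{as }s\uparrow1.
\]
By \eqref{eq:gradF}, $\theta^*$ lies outside the closed set $\mathcal S_c$ for all $c<H(\theta^*)$ close enough to $H(\theta^*)$. For such $c$, the total variation distance between the law of $\theta_R$ and the posterior tends to one.

The next theorem describes the chain before equilibrium on the scale $n^{-1/2}$. Let $F^{(n)}$ be defined by \eqref{eq:F}, with $\Lambda_n$ in place of $\Lambda$ and $c_n=n^{-1}\log R$ in place of $c$.

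\begin{theorem}\label{thm:age}
Assume (B1), (B2) and (B3) with a fixed proposal, and let $c_n\to c\in(0,\infty)$. Suppose that $F_c$ has a unique maximiser $\vartheta$, that $\vartheta$ is interior, that $H(\vartheta)>c$, and that $\nabla^2F_c(\vartheta)$ is non-singular. Put $s=s(\vartheta,c)\in(0,1)$ and $J=-s\nabla^2F_c(\vartheta)$, and let $\vartheta_n$ maximise $F^{(n)}$. Then $\vartheta_n\to\vartheta$, and the following hold.
\begin{enumerate}
\item The law of $\sqrt n\,(\theta_R-\vartheta_n)$ converges in total variation to $\mathcal N(0,J^{-1})$.
\item For every $t>0$,
\[
\Pr\big(\text{proposals }R+1,\dots,R+\lfloor tR\rfloor\text{ are all rejected}\big)
\longrightarrow\int_0^1\frac{dv}{1+t\,v^{-s/(1-s)}}.
\]
\end{enumerate}
\end{theorem}

The centre $\vartheta_n$ depends on the data and on $R$, but not on the run. Independent chains of equal length therefore end in a Gaussian cloud of width $n^{-1/2}$, whether or not $\vartheta=\theta^*$. Part 2 says that the chain ages: the wait for its next move is of the same order as the time for which it has already run.

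We next describe the passage to equilibrium. Let $\widehat\theta_n$ maximise $Z_\theta$, and put $H_n=\partial_s\Lambda_n(\widehat\theta_n,1)-\Lambda_n(\widehat\theta_n,1)$.

\begin{theorem}\label{thm:cutoff}
Assume (B1), (B2) and (B3) with a fixed proposal. Suppose that $\ell$ has a unique maximiser $\theta^*$, that $\theta^*$ is interior, and that $\mathcal I=-\nabla^2\ell(\theta^*)$ is non-singular. Put
\[
v=\partial_s^2\Lambda(\theta^*,1),\qquad g=\nabla H(\theta^*),\qquad \sigma^2=v+g^{\top}\mathcal I^{-1}g.
\]
Then $H_n\to H(\theta^*)$. If $\log R=nH_n+t\sigma\sqrt n+o(\sqrt n)$ with $t\in\mathbb R$, then
\[
\|\mu_R-\Pi\|\to1-\Phi(t),
\]
and the law of $\sqrt n\,(\theta_R-\widehat\theta_n)$ converges in total variation to the law with density
\[
\mathcal N(u;0,\mathcal I^{-1})\,\Phi\Big(\frac{t\sigma-g^{\top}u}{\sqrt v}\Big)\Big/\Phi(t).
\]
\end{theorem}

Finally, a fractional moment continues to govern the moves of the chain once it is in equilibrium.

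\begin{prop}\label{prop:acc}
Assume (B1), (B2) and (B3), but start the chain from $\Pi$. Its acceptance probability is
\[
\exp\big\{n\big[\,2\max_\theta\Lambda(\theta,\tfrac12)-\max_\theta\ell(\theta)\big]+o(n)\big\}.
\]
Given that a proposal is accepted, the distances from the old and new parameters to the set of maximisers of $\Lambda(\cdot,\frac12)$ tend to zero in probability.
\end{prop}

\section{Examples}

In both examples the data are independent tosses of a coin with success probability $2/3$. The model is a coin with success probability $\theta\in[1/10,9/10]$, and matching is exact. We take $\K=[0,1]$ with Lebesgue measure and $f_\theta\equiv1$, so the latent states have no effect on the readings. The model is well specified, there is no ABC error, and $\theta^*=2/3$.

\subsection{False convergence for a coin}

Take $h\equiv1$ and any $N\ge2$. If the probability of a match is $p$, the number $j=T-N$ of failures is negative binomial and the weight is $m/(m+j)$. Hence $\Lambda(\theta,s)=\frac23\lambda(\theta,s)+\frac13\lambda(1-\theta,s)$, where
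\[
\lambda(p,s)=\log\Big\{m^sp^N\sum_{j\ge0}A_j(1-p)^j\Big\},\qquad A_j=\binom{m+j}{j}(m+j)^{-s}.
\]
Fix $s\in(0,1]$, and let $\langle\cdot\rangle$ denote the average over $j$ with weights proportional to $A_j(1-p)^j$. We have
\[
\frac{(j+1)A_{j+1}}{A_j}=m+j+\varphi_j,\qquad
\varphi_j=(m+j)\Big\{\Big(1+\frac1{m+j}\Big)^{1-s}-1\Big\}.
\]
It follows that $p\langle j\rangle=(1-p)(m+\langle\varphi_j\rangle)$. Therefore
\[
\partial_p\lambda=\frac{\gamma(p)}p,\qquad \gamma(p)=1-\langle\varphi_j\rangle,\qquad
\gamma'(p)=\frac{\langle j\varphi_j\rangle-\langle j\rangle\langle\varphi_j\rangle}{1-p}.
\]
For $s<1$, concavity of $u\mapsto(1+u)^{1-s}$ shows that $\varphi_j$ is strictly increasing, so $\gamma'>0$. Taylor's theorem gives $0\le1-s-\varphi_j\le s(1-s)/(2m)$. Thus $s\le\gamma\le3s/2$, and
\[
p\gamma'(p)\le\frac{p\langle j\rangle}{1-p}\cdot\frac{s(1-s)}{2m}\le\frac{Ns(1-s)}{2m}\le s(1-s),
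\qquad \partial_p^2\lambda=\frac{p\gamma'-\gamma}{p^2}\le-s^2.
\]
So $\Lambda(\cdot,s)$ is strongly concave, and by \eqref{eq:F} so is $F_c$ for each $c>0$. Moreover
\[
\partial_\theta\Lambda(\tfrac23,s)=\gamma(\tfrac23)-\gamma(\tfrac13)>0\quad(s<1),
\qquad \partial_\theta\Lambda(\tfrac45,s)\le\tfrac54s-\tfrac53s<0.
\]

Let $0<c<H(\theta^*)$. By \eqref{eq:gradF}, $F_c$ has a single stationary point $\vartheta$, and $2/3<\vartheta<4/5$. Since $\ell'(\vartheta)\ne0$, we also have $H(\vartheta)>c$. Thus, for every $N$ and every proposal satisfying (B3), a run of $e^{cn}$ iterations converges to a value strictly greater than $2/3$. For a fixed proposal, all the hypotheses of Theorem \ref{thm:age} hold. By Proposition \ref{prop:acc}, even the accepted moves of the stationary chain concentrate at a point of $(2/3,4/5)$.

Runs of polynomial length with a fixed proposal are also biased. As $s\downarrow0$, the ratio $\gamma(p)/s$ tends to the average of $(m+j+1)\log\{1+1/(m+j)\}$, which is strictly decreasing in $j$. This average is strictly increasing in $p$, so $F_0'(2/3)>0$, and part 3 of Theorem \ref{thm:main} applies.

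\subsection{A twist that lowers the variance and slows the chain}

Take $N=2$ and a fixed proposal. Let $H_0<\Upsilon_0$ be the two rates at $\theta^*$ for $h\equiv1$, and choose $r\in(H_0,\Upsilon_0)$. Let $A(k)=e^{-r}$ for $k\in[\delta,1]$, and let $A$ be constant on $[0,\delta)$ with $\int_0^1A=1$. Define $h(k,1)=A(k)$ and $h(k,0)=\eta>0$. This twist satisfies (B2).

By \eqref{eq:step} below, when the law of a generation is tilted by its weight $w$, the retained state $k$ is uniform and the number $j$ of failures is an independent geometric variable. Also
\[
\frac wp=\frac{1+\eta(1-p)/p}{A(k)+\eta j}.
\]
The rates $H$ and $\Upsilon$ are the averages over the data of $E[\log(w/p)]$ and $\log E[w/p]$ under this law. As $\eta\downarrow0$ they tend to $-\int\log A$ and $\log\int A^{-1}$, and both of these tend to $r$ as $\delta\downarrow0$. Hence, for suitable $\delta$ and $\eta$,
\[
H_0<H(\theta^*)<\Upsilon(\theta^*)<\Upsilon_0.
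\]
The twisted estimate has exponentially smaller variance at $\theta^*$. By Theorem \ref{thm:main}, the twisted chain needs exponentially more iterations to converge.

\section{Discussion}

We have described alive twisted PMMH in the regime in which its twist was designed. Under the conditions of Theorem \ref{thm:main}, a twist that is meant to shorten the burn-in should minimise $H(\theta^*)$. Lowering $\Upsilon$ lowers an upper bound on this rate, but Section 6.2 shows that it need not lower the rate itself. If the chain is stopped early, the way in which the noise varies with $\theta$ also matters, because it can move the maximiser of $F_c$ by an amount that does not shrink with $n$.

The filter enters the proofs only through Proposition \ref{prop:reg}. The results therefore hold for any pseudo-marginal algorithm whose estimates have the properties listed there. Assumption (B1) is used only in part (c) of that proposition. For an arbitrary data record, (c) holds along subsequences by compactness, with a limit that depends on the record, and so do the theorems.

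Some restrictions remain. We have not treated a number of particles that grows with $n$, or non-compact models such as those in the experiments of \cite{PJ}. Theorems \ref{thm:age} and \ref{thm:cutoff} are proved only for fixed proposals. For Gaussian random walks of scale $n^{-1/2}$, we have not determined the fluctuations of the chain, or which stationary point of $F_c$ it selects when there are several.

\appendix
\bigskip\noindent{\Large\bf Appendix}

\section{The law of the likelihood estimate}

\begin{proof}[Proof of Proposition \ref{prop:reg}]
Fix $t$ and $\xi_{t-1}=\xi$, drop the index $t$, and let $p=\int\psi(k,1)\nu(dk)$. Among the first $T-1$ particles, let $\xi'$ list the states of the matches and $d_1,\dots,d_j$ those of the failures, both in random order. Put
\[
V=\sum_{i=1}^mh(\xi'^i,1)+\sum_{l=1}^jh(d_l,0),\qquad\text{so that}\quad w=m\psi(h)/V.
\]
The density of $(\xi',j,d_{1:j})$ is
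\begin{equation}\label{eq:step}
\binom{m+j-1}{j}\,\frac pw\,\prod_{i=1}^m\psi(\xi'^i,1)\prod_{l=1}^j\psi(d_l,0).
\end{equation}
To see this, omit the common factor $p/\psi(h)$ and the two products. The case in which the twisted particle is a match then contributes $\binom{m+j-1}{j}m^{-1}\sum_ih(\xi'^i,1)$. The other case, which needs $j\ge1$, contributes $\binom{m+j-1}{j-1}j^{-1}\sum_lh(d_l,0)$. The two coefficients are equal, which gives \eqref{eq:step}.

Let $Q_t(\xi,\xi')$ be obtained by multiplying \eqref{eq:step} by $w^s$, integrating over $d_{1:j}$ and summing over $j$. Then
\begin{equation}\label{eq:partition}
e^{n\Lambda_n(\theta,s)}=\int\prod_{t=1}^nQ_t(\xi_{t-1},\xi_t)\,\nu^{\otimes m}(d\xi_t).
\end{equation}
For $s=1$ the negative binomial series gives $Q_t(\xi,\xi')=p\prod_i\{\psi(\xi'^i,1)/p\}$. This kernel maps the function $m^{-1}\sum_i\varphi(\xi'^i)$ to
\[
\frac1m\sum_i\int f_\theta(k\mid\xi^i)G_{\theta,t}(k)\varphi(k)\,\nu(dk).
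\]
Iterating from $\varphi=1$ proves unbiasedness.

(a) By (B2), $1/\{C(1+j)\}\le w\le C$ and $1-p\le1-1/C$. So the $j$th term of $Q_t$ is at most $C(1+j)^C(1-1/C)^j$, and the term $j=0$ is bounded below. The logarithm of the integrand in the $j$th term has derivatives in $(\theta,s)$ of orders one to three bounded by $C(1+j)$. Hence $\log Q_t$ and its derivatives of order at most three are uniformly bounded.

Under the density proportional to the integrand in \eqref{eq:partition}, $\xi_{1:n}$ is a Markov chain. Its transition densities are $Q_t(\xi,\xi')\beta_t(\xi')/\beta_{t-1}(\xi)$, where $\beta_t$ is the integral of the factors after time $t$. They are bounded below by a positive constant, because $Q_t$ and the ratios $\beta_t(\xi')/\beta_t(\xi'')$ are bounded above and below. The covariance of a bounded function of $\xi_{1:t}$ and a bounded function of $\xi_{t+l:n}$ is therefore at most $Ce^{-al}$ in absolute value. It follows that a joint cumulant of two or three bounded functions of pairs $(\xi_{t_i-1},\xi_{t_i})$ is at most $Ce^{-al}$ in absolute value, where $l$ is the largest gap between successive $t_i$. Each derivative of $n\Lambda_n$ of order one to three is a finite sum of joint cumulants, of order at most three, of sums of the form $\sum_t\partial^\alpha\log Q_t$. Each is therefore $O(n)$.

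(b) Tilt the law of the whole filter by $\Zh_\theta^{\,s}$. Given $\xi_{0:n}$, the failures of the different generations are then independent, with densities proportional to $w^s$ times \eqref{eq:step}. It is enough to show that the conditional characteristic function of each $\log V$ has modulus at most $1-au^2$ for $|u|\le U$.

Let $V_j=\sum_ih(\xi'^i,1)+\sum_{l\le j}h(D_l,0)$, where the $D_l$ are independent with law $\nu$. By (B2),
\[
\frac{1}{C(m+j)}\le\Delta_j:=\log V_{j+1}-\log V_j\le\frac C{m+j}.
\]
Fix $j$ so large that $U\Delta_j\le1$. The conditional law of $V$ dominates a constant $a'>0$ times the sum of the laws of $V_j$ and $V_{j+1}$. The modulus in question is therefore at most
\[
1-2a'+a'E\big|1+e^{\mathrm iu\Delta_j}\big|=1-2a'E[1-\cos(u\Delta_j/2)]\le1-au^2.
\]
Letting $u\to0$ in (b) gives the lower bound on the variance.

(c) Replacing $Q_{n+1}(\xi_n,\cdot)$ by $Q_{n+1}(\xi_0,\cdot)$ in \eqref{eq:partition} shows that
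\[
\big|(n+l)\Lambda^{\omega}_{n+l}-n\Lambda^{\omega}_n-l\Lambda_l^{z^n\omega}\big|\le C.
\]
By (B1) and the subadditive ergodic theorem \cite{Kingman}, $\Lambda_n(\theta,s)$ converges almost surely to a constant at each point of a countable dense set. Part (a) and the Arzel\`a--Ascoli theorem complete the proof.
\end{proof}

We also need a local limit theorem. The Fourier argument is standard; see \cite{Stone}.

\begin{lemma}\label{lem:llt}
Let $\varphi$ be Riemann integrable with compact support. Write $\bar X=n\partial_s\Lambda_n(\theta,s)$ and $v_n=\partial_s^2\Lambda_n(\theta,s)$. Uniformly in $b\in\mathbb R$ and $(\theta,s)\in\Theta\times[0,1]$,
\[
\sqrt n\,E_{\theta,s}[\varphi(X-b)]-\mathcal N\Big(\frac{b-\bar X}{\sqrt n};0,v_n\Big)\int\varphi\longrightarrow0.
\]
In particular $P_{\theta,s}(b\le X\le b+1)\le C/\sqrt n$.
\end{lemma}

\begin{proof}
Take any sequence of pairs $(\theta,s)$. By Proposition \ref{prop:reg} and Taylor's theorem, the moment generating function of $X'=(X-\bar X)/\sqrt{nv_n}$ converges to that of $\mathcal N(0,1)$. Hence so does its characteristic function.

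Suppose first that $\varphi$ is continuous and integrable, with Fourier transform $\widehat\varphi$ supported in $[-U,U]$. Then
\[
\sqrt{nv_n}\,E_{\theta,s}[\varphi(X-b)]
=\frac1{2\pi}\int\widehat\varphi\Big(\frac u{\sqrt{nv_n}}\Big)\,
e^{-\mathrm iu(b-\bar X)/\sqrt{nv_n}}\,E_{\theta,s}\big[e^{\mathrm iuX'}\big]\,du.
\]
By Proposition \ref{prop:reg}(b) and dominated convergence, the product of the first and third factors converges in $L^1(du)$ to $e^{-u^2/2}\int\varphi$. This proves the claim for such $\varphi$, uniformly in $b$. A Riemann integrable function with compact support lies between two such functions whose integrals are arbitrarily close, and the general case follows.
\end{proof}

\section{Proofs of Theorem \ref{thm:main} and Proposition \ref{prop:acc}}

We first estimate how likely each value of the estimate is to be proposed. We then show that the chain is unlikely to occupy a region from which it can jump, in the time available, to a region of much greater mass under $\Pi$. Define
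\[
I(\theta,x)=\max_{-1\le s\le2}\{sx-\Lambda(\theta,s)\},\qquad
B_\delta(\theta,x)=\{(\theta',X):|\theta'-\theta|<\delta,\ |X/n-x|<\delta\}.
\]
The function $I$ is continuous, non-negative and convex in $x$, and its sublevel sets are compact. For $s\in[0,1]$ we have $I(\theta,\partial_s\Lambda(\theta,s))=D(\theta,s)$.

\begin{lemma}\label{lem:ld}
Fix $\theta\in\Theta$, $x\in\mathbb R$ and $\delta,r>0$. The following hold for large $n$, with $C$ independent of $\delta$.
\begin{itemize}
\item[(a)] $\Gamma(B_\delta(\theta,x))\le\exp\{-n(I(\theta,x)-C\delta)\}$.
\item[(b)] If $x=\partial_s\Lambda(\theta,s)$ with $s\in[0,1]$, then $\Gamma(B_\delta(\theta,x))\ge\exp\{-n(D(\theta,s)+C\delta)\}$.
\item[(c)] $\sup_{\theta'}P_{\theta'}\big(I(\theta',X/n)\ge r\big)\le e^{-nr+o(n)}$.
\end{itemize}
\end{lemma}

\begin{proof}
For $s\in[-1,2]$, the logarithm of $dP_{\theta'}/dP_{\theta',s}$ on $B_\delta(\theta,x)$ is within $Cn\delta$ of $-n\{sx-\Lambda(\theta,s)\}$. Choosing the maximising $s$ gives (a). In (b), Chebyshev's inequality gives $P_{\theta',s}(|X/n-x|<\delta)\ge1/2$ for all $\theta'$ in a small relative neighbourhood of $\theta$ in $\Theta$. This neighbourhood has positive volume, and (b) follows.

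For (c), the set $\{x:I(\theta',x)\ge r\}$ consists of two half-lines, one on each side of $\partial_s\Lambda(\theta',0)$. The maximising $s$ is positive at the endpoint of the right half-line and negative at that of the left. Apply Markov's inequality to $e^{sX}$ for these two values.
\end{proof}

\begin{lemma}\label{lem:flux}
Let $\bar\mu$ be the average of $W$ consecutive laws $\mu_i$. Let $\beta$ be a probability measure with $\beta\le K\Pi$, and suppose that $\M(\zeta,\cdot)\ge\rho\beta$ for all $\zeta\in B$. Then
\[
\bar\mu(B)\le4K\,\Pi(B)+\frac4{\rho W}.
\]
\end{lemma}

\begin{proof}
Let $\phi=d\bar\mu/d\Pi$ and $A=\{\phi>2K\}$. Since $\beta(\phi)\le K$, we have $\beta(A^c)\ge1/2$. By telescoping and reversibility,
\[
\frac1W\ge\bar\mu(A)-\bar\mu\M(A)=\int_A\int_{A^c}\{\phi(\zeta)-\phi(\zeta')\}\,\M(\zeta,d\zeta')\,\Pi(d\zeta).
\]
The integrand is non-negative. For $\zeta\in B$ with $\phi(\zeta)\ge4K$, the inner integral is at least $\rho\phi(\zeta)/4$. So these points have $\bar\mu$-mass at most $4/(\rho W)$. The rest of $B$ has mass at most $4K\Pi(B)$.
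\end{proof}

The next lemma lets us pass from averages to a single iteration.

\begin{lemma}\label{lem:smooth}
Let $n^{-1}\log R\to c>\eta>0$. Then $\|\mu_{R+2j}-\mu_R\|\to0$ uniformly over $0\le j\le Re^{-\eta n}$.
\end{lemma}

\begin{proof}
The density $\phi_0=d\mu_0/d\Pi$ satisfies $\Pi(\phi_0^2)\le C\Zb\sup_\theta E_\theta[e^{-X}]\le e^{2An}$ for some constant $A$. Fix an integer $l>2A/\eta$ and a set $B$, and let $\alpha(j)=\mu_{R+2j}(B)$. By the spectral theorem, the $l$th forward difference of $\alpha$ is bounded by
\[
e^{An}\sup_{|\lambda|\le1}|\lambda|^R(1-\lambda^2)^l\le e^{An}(2l/R)^l\le j_0^{-l},
\qquad j_0=\big\lfloor Re^{-\eta n/2}/(2l)\big\rfloor.
\]
Newton's formula gives a polynomial $p$ of degree less than $l$ with $|\alpha(j)-p(j/j_0)|\le(j/j_0)^l$ for all $j\ge0$. Since $0\le\alpha\le1$, we have $|p(j/j_0)|\le2$ for $0\le j\le j_0$. As $j_0\to\infty$, interpolation at $l$ nearly equally spaced points of this grid bounds $|p'|$ on $[0,1]$ by a constant depending only on $l$. Hence $|\alpha(j)-\alpha(0)|\le Cj/j_0$ for $j\le j_0$, uniformly in $B$.
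\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By (B2) and (B3),
\begin{equation}\label{eq:move}
\M(\zeta,d\zeta')\ge\exp\{-n\kappa|\theta-\theta'|^2-o(n)\}\,\big(1\wedge e^{X'-X}\big)\,\Gamma(d\zeta').
\end{equation}
For a fixed proposal the first factor may be replaced by a positive constant.

\smallskip\noindent{\it Part 1.}
Let $\mathcal A=\{(\theta,x):I(\theta,x)\le c\}$. By Lemma \ref{lem:ld}(c) and a union bound over the estimates drawn, for each $\delta>0$,
\begin{equation}\label{eq:reach}
\Pr\big(I(\theta_i,X_i/n)<c+\delta\text{ for all }i\le R\big)\to1.
\end{equation}
For $s\in(0,1]$ we have $x\le\{\Lambda(\theta,s)+I(\theta,x)\}/s$. Hence $x-I(\theta,x)\le F_c(\theta)$ on $\mathcal A$. Let $\mathcal T$ be the set of points of $\mathcal A$ at which equality holds and $\theta\in\mathcal S_c$.

Fix $(\theta,x)\in\mathcal A\setminus\mathcal T$. We claim that there are $\theta'\in\Theta$ and $c'>0$ with
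\begin{equation}\label{eq:better}
c'<c-\kappa|\theta-\theta'|^2,\qquad F_{c'}(\theta')>x-I(\theta,x)+\kappa|\theta-\theta'|^2.
\end{equation}
If $x-I(\theta,x)<F_c(\theta)$, take $\theta'=\theta$ and $c'$ close to $c$. Otherwise $\theta\notin\mathcal S_c$. If $\kappa=0$, take a maximiser of $F_c$ for $\theta'$, and again take $c'$ close to $c$. If $\kappa>0$, then for all small $t>0$ there is $\theta'\in\Theta$ with $|\theta'-\theta|=t$ and $F_c(\theta')\ge F_c(\theta)+at$. With $c'=c-2\kappa t^2$ we get $F_{c'}(\theta')\ge F_c(\theta)+at-Ct^2$, and \eqref{eq:better} holds for small $t$.

Put $s'=s(\theta',c')$, $x'=\partial_s\Lambda(\theta',s')$ and $r'=D(\theta',s')$. Then $r'\le c'$, and $x'-r'=F_{c'}(\theta')$ by \eqref{eq:F}. Let $B=B_\delta(\theta,x)$, and let $\beta$ be $\Gamma$ conditioned on $B_\delta(\theta',x')$. By Lemma \ref{lem:ld}, $\beta\le K\Pi$, where
\[
K=\Zb\exp\{-n(F_{c'}(\theta')-C\delta)\},\qquad\text{and}\qquad
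\Pi(B)\le\Zb^{-1}\exp\{n(x-I(\theta,x)+C\delta)\}.
\]
By \eqref{eq:better}, $K\Pi(B)\to0$ if $\delta$ is small. By \eqref{eq:move}, $\M(\zeta,\cdot)\ge\rho\beta$ on $B$, where
\[
-n^{-1}\log\rho=r'+(x-x')_++\kappa|\theta-\theta'|^2+C\delta.
\]
Now $r'+(x-x')_+=r'\vee\{x-F_{c'}(\theta')\}$. This is less than $c-\kappa|\theta-\theta'|^2$, by \eqref{eq:better} and $I(\theta,x)\le c$. So for small $\delta$ there is $\eta\in(0,c)$ with $\rho\ge e^{-n(c-2\eta)}$.

Lemma \ref{lem:flux} now shows that the average of $\mu_i(B)$ over $0\le i<R$ tends to zero. So does its average over $R\le i<R+2\lceil Re^{-\eta n}\rceil$. By Lemma \ref{lem:smooth}, the second average is at least $\mu_R(B)/2-o(1)$. Hence $\mu_R(B)\to0$.

Let $\mathcal O$ be any open set containing $\mathcal T$. In the coordinates $(\theta,X/n)$, finitely many of these boxes cover the compact set $\mathcal A\setminus\mathcal O$. Together with $\mathcal O$ they cover $\{I\le c+\delta\}$ for some $\delta>0$. By \eqref{eq:reach},
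\begin{equation}\label{eq:conc}
\Pr\big((\theta_R,X_R/n)\notin\mathcal O\big)\to0,\qquad
\frac1R\sum_{i<R}\Pr\big((\theta_i,X_i/n)\notin\mathcal O\big)\to0.
\end{equation}
This proves part 1.

\smallskip\noindent{\it Part 2.}
Let $x^*=\partial_s\Lambda(\theta^*,1)$. By Proposition \ref{prop:reg} and Chebyshev's inequality, $n^{-1}\log\Zb\to\ell(\theta^*)$, and $(\theta,X/n)\to(\theta^*,x^*)$ in probability under $\Pi$. Since $I(\theta^*,x^*)=H(\theta^*)$, the case $c<H(\theta^*)$ follows from \eqref{eq:reach}.

Let $c>H(\theta^*)$. Then $F_c\le\ell$ with equality at $\theta^*$, so $\mathcal S_c=\{\theta^*\}$ if $\kappa=0$. The equation $x-I(\theta^*,x)=\ell(\theta^*)$ says that $s=1$ attains the maximum defining $I$, which forces $x=x^*$. Thus $\mathcal T=\{(\theta^*,x^*)\}$.

Let $B=B_\delta(\theta^*,x^*)$. By \eqref{eq:conc}, with probability tending to one the chain visits $B$ at least $R/2$ times before iteration $R$. By \eqref{eq:move} and the definition of $\Pi$, for $\zeta\in B$,
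\[
\M(\zeta,\cdot)\ge\rho\,\Pi(\cdot\mid B),\qquad
\rho=\exp\{-n(x^*-\ell(\theta^*)+C\delta)\}=\exp\{-n(H(\theta^*)+C\delta)\}.
\]
Choose $\delta$ so that $\rho R\to\infty$. Construct the chain so that, after each visit to $B$, its next state is drawn from $\Pi(\cdot\mid B)$ with probability $\rho$. The time $\tau$ of the first such draw satisfies $\Pr(\tau>R)\le o(1)+(1-\rho)^{R/2}$, and $\zeta_\tau$ is independent of $\tau$. Hence
\[
\|\mu_R-\Pi\|\le\Pr(\tau>R)+\Pi(B^c)\to0.
\]

\smallskip\noindent{\it Part 3.}
Let $F^*=\max F_0$ and $\delta>0$. We have $\Lambda(\theta,s)\le sF_0(\theta)+Cs^2$ for $s\in[0,1]$, and $R=e^{o(n)}$. Markov's inequality with a small $s$ shows that, with probability tending to one, $X_i\le n(F_0(\theta_i)+\delta)$ for all $i\le R$.

Let $\tau$ be the first $i$ with $X_i>n(F^*-\delta)$. By Chebyshev's inequality, $\Gamma(X>n(F^*-\delta))$ is bounded below. So \eqref{eq:move} gives $\Pr(\tau>R)\le(1-a)^R\to0$. The state $\zeta_\tau$ is newly drawn, so for each $i$,
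\[
\Pr(\tau=i,\ \zeta_i\in d\zeta)\le C\,\ind\{X>n(F^*-\delta)\}\,\Gamma(d\zeta)\le C\Zb e^{-n(F^*-\delta)}\,\Pi(d\zeta).
\]
The last bound is preserved by $\M$. Therefore
\[
\Pr\big(\tau\le R,\ X_R\le n(F^*-2\delta)\big)
\le C(R+1)\Zb e^{-n(F^*-\delta)}\,\Pi\big(X\le n(F^*-2\delta)\big)\le C(R+1)e^{-n\delta}.
\]
Hence $F_0(\theta_R)\ge F^*-3\delta$ with probability tending to one.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:acc}]
In equilibrium, the measure of the accepted transitions is
\[
\Zb^{-1}\big\{\pi(\theta)q_n(\theta,\theta')e^X\wedge\pi(\theta')q_n(\theta',\theta)e^{X'}\big\}\,\Gamma(d\zeta)\,\Gamma(d\zeta').
\]
Bound the minimum by the geometric mean. The density of $(\theta,\theta')$ under this measure is then at most $\Zb^{-1}\exp\{n\Lambda(\theta,\frac12)+n\Lambda(\theta',\frac12)+o(n)\}$.

For a lower bound, let $\theta$ maximise $\Lambda(\cdot,\frac12)$, let $x=\partial_s\Lambda(\theta,\frac12)$, and restrict both states to $B_\delta(\theta,x)$. By Lemma \ref{lem:ld}(b), the total mass is at least
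\[
\Zb^{-1}\exp\{n(x-2D(\theta,\tfrac12)-C\delta)\}=\Zb^{-1}\exp\{n(2\Lambda(\theta,\tfrac12)-C\delta)\}.
\]
Since $\delta$ is arbitrary and $n^{-1}\log\Zb\to\max\ell$, both claims follow.
\end{proof}

\section{Proofs of Theorems \ref{thm:age} and \ref{thm:cutoff}}

For Theorem \ref{thm:age}, we first find the limiting intensity of the largest of $R$ estimates. We then compare PMMH with an independence sampler, whose law is explicit. The comparison is made in $L^2$, which avoids having to couple the two chains during their excursions to low values of $X$. We work under the hypotheses of Theorem \ref{thm:age} until its proof is complete.

Let $s_n(\theta)$ be the minimiser in the definition of $F^{(n)}(\theta)$. It is bounded away from zero, and
\begin{equation}\label{eq:tilt}
R\,e^{n\Lambda_n(\theta,s_n(\theta))}=\exp\big\{ns_n(\theta)\big(F^{(n)}(\theta)+c_n\big)\big\}.
\end{equation}
By Proposition \ref{prop:reg}, $F^{(n)}\to F_c$ uniformly, so $\vartheta_n\to\vartheta$. On a small ball $\mathcal U$ around $\vartheta$ and for large $n$, the values $s_n(\theta)$ lie in an interval $[s_-,s_+]\subset(0,1)$. By the implicit function theorem, $s_n(\cdot)$ is uniformly Lipschitz there, and $\nabla^2F^{(n)}\to\nabla^2F_c$ uniformly there. Shrinking $\mathcal U$ if necessary, we obtain
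\begin{equation}\label{eq:quad}
F^{(n)}(\theta)\le F^{(n)}(\vartheta_n)-a|\theta-\vartheta_n|^2\qquad\text{for all }\theta\in\Theta.
\end{equation}
Write $s_n=s_n(\vartheta_n)\to s$ and $x_n=F^{(n)}(\vartheta_n)+c_n=\partial_s\Lambda_n(\vartheta_n,s_n)$. By \eqref{eq:gradF}, $\nabla\Lambda_n(\vartheta_n,s_n)=0$. Differentiating \eqref{eq:gradF} and the equation $D=c$ gives
\begin{equation}\label{eq:J}
J=-\nabla^2\Lambda+\frac{(\nabla\partial_s\Lambda)(\nabla\partial_s\Lambda)^{\top}}{\partial_s^2\Lambda}
\qquad\text{at }(\vartheta,s).
\end{equation}
Let $q_*=q(\vartheta,\cdot)$. We use the coordinates
\[
u=\sqrt n\,(\theta-\vartheta_n),\qquad y=X-b_n+\log\frac{\pi(\theta)}{q_*(\theta)},\qquad
b_n=nx_n-\frac{d+1}{2s_n}\log n+b_0,
\]
where $b_0$ is a constant. Define $\Gt=Rq_*(\theta)\Gamma$ and $\Pt=e^y\Gt$. The measure $\Pt$ is a multiple of $\Pi$.

\begin{lemma}\label{lem:intensity}
The constant $b_0$ can be chosen so that the following holds. For every bounded function $\varphi$ with finitely many discontinuities, the density of $u$ under $\varphi(y)(1\wedge e^y)\Gt$ converges in $L^1(\mathbb R^d)$ to
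\[
\mathcal N(u;0,J^{-1})\int\varphi(y)(1\wedge e^y)\,se^{-sy}\,dy.
\]
\end{lemma}

\begin{proof}
The difference between $y$ and $X-b_n$ is bounded. For $\theta\notin\mathcal U$, use $1\wedge e^{X-b_n}\le e^{s_n(\theta)(X-b_n)}$. Then \eqref{eq:tilt} and \eqref{eq:quad} give $R\,E_\theta[1\wedge e^{X-b_n}]\le e^{-an+O(\log n)}$, so this region is negligible.

For $\theta\in\mathcal U$ and an integer $l$, change measure to $P_{\theta,s_n(\theta)}$. By \eqref{eq:tilt}, \eqref{eq:quad} and Lemma \ref{lem:llt},
\begin{align*}
n^{-d/2}R\,P_\theta(l\le X-b_n\le l+1)
&\le Cn^{-(d+1)/2}\exp\{s_n(\theta)(nx_n-b_n-a|u|^2-l)\}\\
&\le Ce^{-a'|u|^2}\big(e^{-s_-l}+e^{-s_+l}\big)
\end{align*}
for some $a'>0$, where we used $|s_n(\theta)-s_n|\le C|u|/\sqrt n$. After multiplication by $1\wedge e^l$, this bound is summable in $l$ and integrable in $u$. It therefore suffices to find, for fixed $u$ and for Riemann integrable $\varphi_0$ of compact support, the limit of $n^{-d/2}Rq_*(\theta)E_\theta[\varphi_0(y)]$ at $\theta=\vartheta_n+u/\sqrt n$.

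With derivatives of $\Lambda$ taken at $(\vartheta,s)$, Taylor's theorem gives
\begin{align*}
n\Lambda_n(\theta,s_n)&=ns_nx_n-\log R+\tfrac12u^{\top}(\nabla^2\Lambda)u+o(1),\\
n\partial_s\Lambda_n(\theta,s_n)&=nx_n+\sqrt n\,u^{\top}\nabla\partial_s\Lambda+o(\sqrt n).
\end{align*}
Change measure to $P_{\theta,s_n}$ and apply Lemma \ref{lem:llt} and \eqref{eq:J}. The powers of $n$ cancel by the choice of $b_n$, and the limit is
\[
C_0\,e^{-sb_0}\,e^{-u^{\top}Ju/2}\int\varphi_0(y)e^{-sy}\,dy,
\]
where $C_0>0$ does not depend on $b_0$, $u$ or $\varphi_0$. Choosing $b_0$ gives the stated normalisation.
\end{proof}

Let $\M_*$ be the PMMH kernel with the independent proposal $q_*$. It moves from $\zeta$ to $d\zeta'$ with probability $R^{-1}(1\wedge e^{y'-y})\Gt(d\zeta')$. Its rejection probability is $r(y)=1-\lambda_n(y)/R$, where, by Lemma \ref{lem:intensity},
\begin{equation}\label{eq:lambda}
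\lambda_n(y):=\int\big(1\wedge e^{y'-y}\big)\Gt(d\zeta')\longrightarrow\lambda(y):=\frac{e^{-sy}}{1-s}.
\end{equation}
The convergence is locally uniform because the functions are monotone. The following formula is due to Smith and Tierney \cite{ST}, and we include a short proof.

\begin{lemma}\label{lem:st}
For $j\ge1$,
\[
\M_*^j(\zeta,d\zeta')=T_j(y\vee y')\,\Pt(d\zeta')+r(y)^j\delta_\zeta(d\zeta'),\qquad
T_j(y)=\frac jR\int_y^\infty r(v)^{j-1}e^{-v}\,dv.
\]
\end{lemma}

\begin{proof}
Let $A_v=\{y\le v\}$ and $\mathsf E_v\varphi=\ind_{A_v}\{\varphi-\Pt(\varphi\mid A_v)\}$, with $\mathsf E_v=0$ if $A_v$ is null. We have $1\wedge e^{y'-y}=e^{y'}\int_{y\vee y'}^\infty e^{-v}dv$. Hence $r'(v)=e^{-v}\Pt(A_v)/R$ almost everywhere, and $\mathrm{Id}-\M_*=\int\mathsf E_v\,r'(v)\,dv$. Since $\mathsf E_v\mathsf E_{v'}=\mathsf E_{v\wedge v'}$ and $r(\infty)=1$,
\[
(\mathrm{Id}-\M_*)^l=\int\mathsf E_v\,l\{1-r(v)\}^{l-1}r'(v)\,dv\qquad(l\ge1).
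\]
The binomial theorem gives $\mathrm{Id}-\M_*^j=\int\mathsf E_v\,jr(v)^{j-1}r'(v)\,dv$, which is the claim.
\end{proof}

The density of the moves of $\M$ with respect to those of $\M_*$ is a symmetric function $\chi(\zeta,\zeta')$. It lies between $q(\theta,\theta')/q_*(\theta')$ and $q(\theta',\theta)/q_*(\theta)$. Thus $C_1^{-1}\le\chi\le C_1$ for a constant $C_1$, and $\chi\to1$ as $\theta,\theta'\to\vartheta$, uniformly in $X$, $X'$ and $n$.

\begin{lemma}\label{lem:compare}
Fix $L>0$. Uniformly over $j\le R$ and probability measures $\alpha\le C_1^2\,\Gt(\cdot\mid y>-L)$, the difference between the densities of $\alpha\M^j$ and $\alpha\M_*^j$ with respect to $\Pt$ tends to zero in $L^2(\Pt)$.
\end{lemma}

\begin{proof}
Inner products and the norm $\|\cdot\|_2$ are those of $L^2(\Pt)$. Write $\Delta\varphi=\varphi(\zeta')-\varphi(\zeta)$ and $\mathsf c(d\zeta,d\zeta')=R^{-1}e^{y\wedge y'}\Gt(d\zeta)\Gt(d\zeta')$. The Dirichlet forms of $\M_*$ and $\M$ are
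\[
\mathcal E_*(\varphi)=\tfrac12\iint(\Delta\varphi)^2\,d\mathsf c,\qquad
\mathcal E(\varphi)=\tfrac12\iint(\Delta\varphi)^2\chi\,d\mathsf c.
\]

We first bound the spectrum of $\M$ away from $-1$. Let $\mathsf a(\zeta)$ be its acceptance probability. The kernel $e^{y\wedge y'}$ is positive semi-definite, and $1-r\ge\mathsf a/C_1$. Hence
\begin{align*}
\langle\varphi,(\mathrm{Id}+\M)\varphi\rangle
&=\tfrac12\iint\{\varphi(\zeta)+\varphi(\zeta')\}^2\chi\,d\mathsf c+2\int(1-\mathsf a)\varphi^2\,d\Pt\\
&\ge\int\big\{C_1^{-2}\mathsf a+2(1-\mathsf a)\big\}\varphi^2\,d\Pt\ \ge\ C_1^{-2}\|\varphi\|_2^2.
\end{align*}
By the spectral theorem,
\begin{equation}\label{eq:dissip}
\|\varphi\|_2^2-\|\M\varphi\|_2^2\ge C_1^{-2}\,\mathcal E(\M\varphi).
\end{equation}

Let $\phi_j$ be the density of $\alpha\M_*^j$. By Lemma \ref{lem:intensity}, $\Gt(y>-L)\to e^{sL}$, so $\phi_0\le Ce^{-y}\ind\{y>-L\}$. Here and below in this proof, $C$ may depend on $L$. By Lemma \ref{lem:st} and the bound $T_j(y)\le e^{-y}$, the function $\phi_j$ is constant on $\{y\le-L\}$ and is at most $C(1\wedge e^{-y})$. Therefore
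\[
e^{y\wedge y'}(\Delta\phi_j)^2\le Ce^{-|y\wedge y'|}\,\ind\{y\vee y'>-L\}\le C(1\wedge e^y)(1\wedge e^{y'}).
\]
By Lemma \ref{lem:intensity}, the measure $(1\wedge e^y)\Gt$ has bounded mass and its $\theta$-marginal concentrates at $\vartheta$. So, uniformly in $j\le R$ and $\alpha$,
\[
\varepsilon_j:=\tfrac12\iint(\chi-1)^2(\Delta\phi_j)^2\,d\mathsf c=o(1/R).
\]

Let $e_j=\M^j\phi_0-\phi_j$ be the difference in the statement. Then $e_0=0$ and $e_{j+1}=\M e_j+d_j$, where $d_j=(\M-\M_*)\phi_j$. By the Cauchy--Schwarz inequality, for every $\varphi$,
\[
\langle\varphi,d_j\rangle^2=\Big(\tfrac12\iint(\chi-1)\,\Delta\varphi\,\Delta\phi_j\,d\mathsf c\Big)^2
\le\varepsilon_j\,\mathcal E_*(\varphi).
\]
Since $\mathcal E_*(\varphi)\le2\|\varphi\|_2^2$, this gives $\|d_j\|_2^2\le2\varepsilon_j$. Using also $\mathcal E_*\le C_1\mathcal E$ and \eqref{eq:dissip}, we obtain
\[
\|e_{j+1}\|_2^2\le\|e_j\|_2^2-C_1^{-2}\mathcal E(\M e_j)+2\sqrt{C_1\varepsilon_j\,\mathcal E(\M e_j)}+2\varepsilon_j
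\le\|e_j\|_2^2+(C_1^3+2)\varepsilon_j.
\]
Summing over $j<R$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:age}]
Fix a large $L$, and let $\tau$ be the first $i$ with $y_i>-L$. Then $\Pr(\tau=0)\le C\,\Gt(y>-L)/R\to0$. From any state with $y\le-L$, the kernel $\M$ restricted to $\{y'>-L\}$ lies between $\Gt/(C_1R)$ and $C_1\Gt/R$. It follows that
\[
\limsup_n E[\tau]/R\le C_1e^{-sL},
\]
and that the law $\alpha_i$ of $\zeta_\tau$ given $\tau=i\ge1$ satisfies the condition of Lemma \ref{lem:compare}. In particular $\alpha_i(y>-L/2)\le C_1^2e^{-sL/2}+o(1)$, uniformly in $i$.

For $j\le R$ we have $T_j\ge(j/R)T_R$. So Lemma \ref{lem:st} gives, on the window $\mathcal W=\{|y|\le L/2\}$,
\[
\alpha_i\M_*^{R-i}\ge\alpha_i(y\le-L/2)\,(1-i/R)\,T_R(y)\,\Pt.
\]
Since $\Pt(\mathcal W)$ is bounded, Lemma \ref{lem:compare} lets us replace $\M_*$ by $\M$ with an error of total mass $o(1)$. By \eqref{eq:lambda}, $T_R$ converges uniformly on $\mathcal W$ to
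\[
T(y)=\int_y^\infty e^{-\lambda(v)-v}\,dv.
\]
Averaging over $i$ shows that, up to an error of total mass $o(1)$,
\[
\mu_R\ge\big(1-Ce^{-sL/2}\big)\,\ind_{\mathcal W}\,T(y)\,e^y\,\Gt,
\]
with $C$ independent of $L$. By Lemma \ref{lem:intensity}, the mass of $\ind_{\mathcal W}T(y)e^y\Gt$ tends to the integral of $T(y)se^{(1-s)y}$ over $|y|\le L/2$. The integral over $\mathbb R$ is $\int e^{-\lambda(v)}s\lambda(v)\,dv=1$. Since $\mu_R$ is a probability measure, we conclude that
\[
\lim_{L\to\infty}\limsup_{n\to\infty}\big\|\mu_R-\ind_{\mathcal W}\,T(y)\,e^y\,\Gt\big\|=0.
\]
Part 1 now follows from Lemma \ref{lem:intensity}. It also follows that $y_R$ converges in law to the density $T(y)se^{(1-s)y}$.

Given $\zeta_R=\zeta$, the probability in part 2 is $\{1-\mathsf a(\zeta)\}^{\lfloor tR\rfloor}$, where
\[
R\,\mathsf a(\zeta)=\int\chi(\zeta,\zeta')\big(1\wedge e^{y'-y}\big)\Gt(d\zeta')\longrightarrow\lambda(y)
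\]
uniformly for bounded $(u,y)$. The required limit is therefore
\[
\iint_{y<v}e^{-t\lambda(y)}\,e^{-\lambda(v)-v}\,se^{(1-s)y}\,dy\,dv
=\int_0^1\!\!\int_0^\infty\exp\big\{-\alpha\big(1+t\beta^{-s/(1-s)}\big)\big\}\,d\alpha\,d\beta,
\]
where we substituted $\alpha=\lambda(v)$ and $\beta=e^{(1-s)(y-v)}$. Integrating over $\alpha$ gives the stated formula.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cutoff}]
By Proposition \ref{prop:reg}, $\widehat\theta_n\to\theta^*$ and $H_n\to H(\theta^*)$. As in \eqref{eq:quad}, $\Lambda_n(\theta,1)\le\Lambda_n(\widehat\theta_n,1)-a|\theta-\widehat\theta_n|^2$ on $\Theta$. Laplace's method then shows that the posterior density of $u=\sqrt n\,(\theta-\widehat\theta_n)$ converges in $L^1$ to $\mathcal N(u;0,\mathcal I^{-1})$, and that $\log\Zb=n\Lambda_n(\widehat\theta_n,1)+O(\log n)$. Put
\[
b=\log(R\Zb)-\tfrac14\log n=n\partial_s\Lambda_n(\widehat\theta_n,1)+t\sigma\sqrt n+o(\sqrt n),
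\qquad A=\{X\le b\}.
\]
Note that $\nabla\partial_s\Lambda(\theta^*,1)=g$, because $\nabla\ell(\theta^*)=0$. For fixed $u$, the central limit theorem in the proof of Lemma \ref{lem:llt} gives
\[
P_{\theta,1}(X\le b)\to\Phi\big((t\sigma-g^{\top}u)/\sqrt v\big).
\]
Integrating over $u$ gives $\Pi(A)\to\Phi(t)$. The density of $u$ under $\Pi(\cdot\mid A)$ thus converges in $L^1$ to the density in the theorem, and $\|\Pi(\cdot\mid A)-\Pi\|\to1-\Phi(t)$. It remains to show that $\|\mu_R-\Pi(\cdot\mid A)\|\to0$.

By the last bound in Lemma \ref{lem:llt},
\[
\Gamma(A^c)\le C\Zb\int_{A^c}e^{-X}\,d\Pi\le C\Zb e^{-b}n^{-1/2}=Cn^{-1/4}/R.
\]
So, with probability at least $1-Cn^{-1/4}$, every estimate drawn up to iteration $R$ lies in $A$. On this event the chain agrees with the chain that rejects all proposals outside $A$, whose invariant law is $\Pi(\cdot\mid A)$. For $\zeta,\zeta'\in A$ we have $1\wedge e^{X'-X}\ge e^{X'-b}$. By \eqref{eq:move}, the restricted kernel therefore dominates $an^{1/4}R^{-1}\Pi(\cdot\cap A)$. After $R$ iterations the restricted chain is within $\exp\{-an^{1/4}\Pi(A)\}$ of its invariant law, and this tends to zero.
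\end{proof}

\end{document}
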